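# Tight Congestion Bounds for Randomized Local Fast Rerouting in Complete Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local fast rerouting lets a switch react to link failures using only precomputed rules and the state of its own links. Bankhamer, Elsässer and Schmid showed that randomized rules keep the resulting load polylogarithmic. We determine the optimal maximum node load in their setting: a complete network on $n$ nodes carries all-to-one traffic, nodes may forward packets to themselves, and an oblivious adversary fails up to $\alpha n$ links for a constant $0<\alpha<1$.

If the nodes draw their tables independently, the optimum is $\Theta(\log n/\log\log n)$. Our protocol matches only the destination and the hop count, for which the previous bound was $O(\log^2 n\log\log n)$. Our lower bound allows arbitrary header rewriting. If the tables may be correlated, the optimum is $(1\pm\varepsilon)\sqrt{\log_{1/\alpha}n}$ for every constant $\varepsilon>0$, and matching the destination and the inport suffices. If correlated tables match only the destination, it is $(1\pm\varepsilon)\log_{1/\alpha}n$. All bounds hold with high probability.

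## I. Introduction

Recomputing routes after a link failure takes too long for many applications. Networks therefore install backup rules in advance, and a switch applies them as soon as one of its links goes down. The switch does not know which other links have failed, nor where other switches send their displaced traffic. Under many failures, such uncoordinated decisions can pile flows onto a few nodes.

For deterministic rules this is unavoidable: even in a complete network, $\varphi<n$ failures can force load $\Omega(\sqrt\varphi)$ [3], [4]. Bankhamer, Elsässer and Schmid [1] showed that randomization reduces the load to polylogarithmic. We improve each of their three protocols, and we identify the best load that randomized rules can guarantee under a linear number of failures.

### A. Model in a Nutshell

The network is a clique on $n$ nodes, and every node sends one flow to a common destination $d$. The forwarding tables are drawn at random and then stay fixed. An adversary who knows their distribution, but not the outcome, selects the failed edges. The randomness is *private* if the tables of different nodes are independent, and *shared* if they may be correlated. The goal is to deliver all flows and to minimize the largest load of a node other than $d$. *With high probability* (w.h.p.) means with probability $1-n^{-\Omega(1)}$.

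### B. Known Upper and Lower Bounds

To our knowledge, the three protocols of [1] give the best previous guarantees in this setting.

- *3-Permutations* uses private randomness and reads the hop count. Under $\alpha n$ failures its maximum load is $O(\log^2 n\log\log n)$, and most nodes have load $O(\log n\log\log n)$.
- *Intervals* uses private randomness and reads only the destination. It tolerates $n/(4e\ln n)$ failures with load $O(\log n\log\log n)$.
- *Shared-Permutations* uses shared randomness and rewrites the hop count. Under $\alpha n$ failures its load is $O(\sqrt{\log n})$.

The same authors later proved a lower bound of $\Omega(\log n/\log\log n)$ for protocols that have independent tables and read only the destination [2]. It does not cover protocols that use the hop count or shared randomness.

### C. Our Results

Table I lists our bounds. Here $\alpha,\varepsilon\in(0,1)$ and $a>1$ are constants, and additive constants are omitted.

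| Rules match | Randomness | Failures | Load in [1] | Our upper bound | Our lower bound |
|---|---|---|---|---|---|
| destination, hop count | private | $\alpha n$ | $O(\log^2 n\log\log n)$ | $O\big(\frac{\log n}{\log\log n}\big)$ | $\Omega\big(\frac{\log n}{\log\log n}\big)$ |
| destination | private | $n/(4e\ln n)$ | $O(\log n\log\log n)$ | $O\big(\frac{\log n}{\log\log\log n}\big)$ | $\Omega\big(\frac{\log n}{\log\log n}\big)$, as in [2] |
| destination | private | $n/\ln^a n$ | $O(\log n\log\log n)$ | $O\big(\frac{\log n}{\log\log n}\big)$ | $\Omega\big(\frac{\log n}{\log\log n}\big)$ |
| destination, and a rewritable counter or the inport | shared | $\alpha n$ | $O(\sqrt{\log n})$, with counter | $(1+\varepsilon)\sqrt{\log_{1/\alpha}n}$ | $(1-\varepsilon)\sqrt{\log_{1/\alpha}n}$ |
| destination | shared | $\alpha n$ | none | $(1+\varepsilon)\log_{1/\alpha}n$ | $(1-\varepsilon)\log_{1/\alpha}n$ |

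*Table I. Maximum node load, w.h.p., for all-to-one traffic in the clique.*

Our main result is the first row (Theorems 1 and 6). With hop-count rules, two flows that meet with equal hop counts never separate, so random forwarding builds up large bundles. Our protocol first delivers most flows by collision-free deterministic probing. The remaining flows are too sparse to form large bundles. The probing lets a node forward a packet to itself, as [1] and [2] permit. Without this we obtain $O(\log n)$, or again the optimal bound if the rules also read the source address. The lower bound covers every protocol with private randomness, whatever it does with the header.

With shared randomness, we determine the optimal load including its leading constant (Theorems 3–5). In particular, no protocol achieves $o(\sqrt{\log n})$. Our protocols for this case need no header rewriting. They keep their guarantees under $\Theta(n^2)$ failures, provided that no node loses more than $\alpha n/2$ edges.

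### D. Further Related Work

Borokhovich and Schmid [3] introduced protocols in which each flow follows its own list of backup nodes. We build on two of their ideas. Their deterministic scheme uses powers of two as offsets, so that the list prefixes leading to a node are disjoint, and Section V obtains the same property from a denser Sidon set. Their lower bound counts the occurrences of nodes in list prefixes, which is the starting point of Theorem 5. Later deterministic schemes use block designs [4], [5]. Recovering routing state from the inport is familiar from arborescence routing [6].

In load balancing, independent random preference lists are within a factor $O(\log m/\log\log m)$ of optimal on $m$ unreliable machines [7]. The last step of Theorem 6 is a lower bound for independent, non-uniform balls, of the kind proved in [2] and [8]. Recent results on perfect resilience [9] and on header sizes [10] concern delivery rather than load.

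## II. Model

Let $V$ be the node set of the clique, $V'=V\setminus\{d\}$ and $N=n-1$. Each node of $V'$ is the source of one flow. The *table* of a node maps a header, an inport and the set of failed incident edges to an action. It either drops the packet, or selects an intact edge and a new header. Locally injected packets have their own inport, and nodes keep no state. Our protocols use restricted tables, as specified in each section. A table is *destination-based* if it depends only on the destination and the failed incident edges.

Every node has a loop edge that cannot fail. This is explicit in [2], and in [1] a node may come first in its own permutation. Traversing a loop counts as a hop. Among our protocols, only that of Theorem 1 uses loops.

The *load* of a node is the number of visits by flows, counted with multiplicity. The start of a flow and each loop traversal count as visits. Let $\Lambda$ be the maximum load in $V'$, with $\Lambda=\infty$ if some flow is not delivered. Every edge has load at most $2\Lambda$.

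The set $\mathcal F$ of failed edges is fixed independently of the random tables. Most of our upper bounds need only the following condition.

**Definition 1 (Light failure sets).** A node $u\in V'$ is *blocked* for $v\in V'$ if $(u,d)\in\mathcal F$ or $(v,u)\in\mathcal F$. The set $\mathcal F$ is *$\alpha$-light* if at most $\alpha n$ nodes are blocked for each $v\in V'$.

Different nodes are blocked for $v$ by different edges, so every set of at most $\alpha n$ edges is $\alpha$-light. So is every set with at most $\alpha n/2$ edges at each node of $V$.

Throughout, $\alpha\in(0,1)$ is a constant known to the protocol, and $n$ is sufficiently large.

## III. Reaching Optimal Load by Probing First

The *Probe-and-Scatter* protocol matches the destination and the hop count, like 3-Permutations. The hop count starts at $0$ and grows by one per hop. Fix a constant $c\ge1$ and set
$$\beta=\frac{1-\alpha}{2},\qquad D=\Big\lceil\frac{\ln n}{\ln\ln n}\Big\rceil,\qquad h_0=2(D+1),\qquad L=\Big\lceil\frac{(c+2)\ln n}{\beta}\Big\rceil .$$

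The probing phase uses a fixed expander, which the adversary may know. Its existence is standard and is proved in Appendix A.

**Lemma 1.** *There is a simple graph $H$ on $V'$ of maximum degree at most $D$ in which any two disjoint sets $S,S'$ are joined by at least $D|S||S'|/(4N)-9N$ edges.*

By Vizing's theorem [11], we can color the edges of $H$ with colors $0,\dots,D$ so that each color forms a matching. For the scattering phase, each node $v$ privately draws independent uniform permutations $\pi_{v,0},\dots,\pi_{v,L-1}$ of $V'\setminus\{v\}$. One private permutation per hop count is also used in the second stage of Shared-Permutations [1]. A node $u$ is *reachable* from $v$ if $(v,u)$ is intact.

> **Input:** a packet for $d$ with hop count $h$
> 1. If $(v,d)$ is intact, forward to $d$.
> 2. Otherwise, if $h<h_0$, forward over the $H$-edge of color $\lfloor h/2\rfloor$ at $v$. If this edge is missing or failed, use the loop.
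> 3. Otherwise, if $h<h_0+L$, forward to the first reachable node of $\pi_{v,h-h_0}$.
> 4. Otherwise, drop the packet.

*Fig. 1. Probe-and-Scatter at node $v$.*

**Theorem 1.** *Let $\mathcal F$ be $\alpha$-light. With probability at least $1-n^{-c}$, Probe-and-Scatter delivers every flow within $O(\log n)$ hops and $\Lambda=O(\log n)$. If in addition $|\mathcal F|\le n\sqrt{\ln n}$, then with the same probability*
$$\Lambda=O\Big(\frac{\log n}{\log\log n}\Big).$$
*In particular, this bound holds for every set of at most $\alpha n$ failures.*

Theorem 6 shows that the displayed bound is tight. Regarding memory, the first $O(\log n)$ entries of every permutation contain a reachable node w.h.p. Hence $O(\log^3 n)$ bits per node and destination suffice, compared with $O(\log^2 n)$ bits in total per node for 3-Permutations.

### A. Notation and Conventions

Following [1], edges at $d$ are *destination edges* and all other edges are *inner edges*. A node of $V'$ is *bad* if its destination edge has failed, and *good* otherwise. We write $B$ for the set of bad nodes. If $\mathcal F$ is $\alpha$-light, then $|B|\le\alpha n$.

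For a sum $Y$ of independent indicators with mean $\mu$, we use the Chernoff bounds
$$\Pr[Y\le\mu/2]\le e^{-\mu/8},\qquad \Pr[Y\ge x]\le e^{-x/6}\ \ (x\ge2\mu).$$
We also use Turán's theorem: a graph with $m$ vertices and average degree at most $\delta$ has an independent set of size at least $m/(\delta+1)$.

### B. Analysis

We first bound the number of flows that survive probing. We then bound how many survivors can visit one node.

*a) Probing without collisions.* Let $S$ be the set of sources whose flows are still in $V'$ at hop count $h_0$.

**Lemma 2.** *Each node is visited at most $h_0+1$ times with hop counts $0,\dots,h_0$. At hop count $h_0$ the remaining flows are at their sources, $S\subseteq B$, and*
$$|S|\le\frac{4(|\mathcal F|+9n)}{\beta D}.$$

*Proof.* Let $\sigma_i$ be the permutation of $V'$ that swaps the endpoints of each intact edge of color $i$ and fixes all other nodes. At hop counts $2i$ and $2i+1$, a flow at a bad node $v$ moves to $\sigma_i(v)$, and a flow at a good node is delivered. Since $\sigma_i$ is injective, no two flows are at the same node of $V'$ with the same hop count. Since $\sigma_i^2$ is the identity, at even hop counts every remaining flow is at its source.

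A flow is delivered in this phase if its source is good or has an intact $H$-edge to a good node. Thus $S\subseteq B$, and all $H$-edges between $S$ and the good nodes have failed. There are at least $N-\alpha n\ge\beta n$ good nodes, so Lemma 1 gives $|\mathcal F|\ge\beta D|S|/4-9n$. ∎

*b) Scattering a sparse set.* Measure time as $t=h-h_0$. For $v\in B$ and $0\le t<L$, let $g_t(v)$ be the first reachable node of $\pi_{v,t}$. These variables are independent, and $g_t(v)$ is uniform over the reachable nodes of $V'\setminus\{v\}$. Write $P(v,\cdot)$ for its distribution. At least $\beta n$ nodes are both reachable from $v$ and good. Therefore
$$P(v,u)\le\frac1{\beta n}\ \text{ for all }u,\qquad P(v,B)\le1-\beta. \tag{1}$$

**Lemma 3.** *Let one flow start at time $0$ from each node of a fixed set $S\subseteq B$. Let $X_w$ be the number of these flows that visit $w\in V'$ at some time in $\{1,\dots,L\}$. If $z\ge1$ and $(z-1)|S|\le\beta^2n/2$, then $\mathbb E[z^{X_w}]\le e$.*

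*Proof.* Define $A_L=\emptyset$ and
$$A_t=\{v\in B: g_t(v)\in A_{t+1}\cup\{w\}\}\qquad(0\le t<L).$$
A flow that is at $v$ at time $t$ visits $w$ later exactly if $v\in A_t$. Hence $X_w=|S\cap A_0|$. Define deterministic functions on $V'$ by
$$\psi_0=(z-1)\mathbf 1_S,\qquad \phi_{t+1}(u)=\sum_{v\in B}\psi_t(v)P(v,u),\qquad \psi_{t+1}=e^{\phi_{t+1}}-1.$$
Let $W_t=\prod_{v\in A_t}(1+\psi_t(v))$, so that $W_0=z^{X_w}$ and $W_L=1$. The set $A_{t+1}$ depends only on $g_{t+1},\dots,g_{L-1}$. By independence,
$$\mathbb E[W_t\mid A_{t+1}]=\prod_{v\in B}\big(1+\psi_t(v)P(v,A_{t+1}\cup\{w\})\big)\le\exp\Big(\sum_{u\in A_{t+1}\cup\{w\}}\phi_{t+1}(u)\Big)\le e^{\phi_{t+1}(w)}\,W_{t+1}.$$
Iterating gives $\mathbb E[z^{X_w}]\le\exp\big(\sum_{t=1}^L\phi_t(w)\big)$.

To bound the sum, let $m_t=\sum_{v\in B}\psi_t(v)$. Suppose that $m_t\le\beta^2n/2$, as holds for $t=0$. By (1), $\phi_{t+1}(u)\le m_t/(\beta n)\le\beta/2$ for every $u$. Since $e^x-1\le x(1+x)$ on $[0,1]$,
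$$m_{t+1}\le(1+\beta/2)\sum_{u\in B}\phi_{t+1}(u)\le(1+\beta/2)(1-\beta)\,m_t\le(1-\beta/2)\,m_t .$$
By induction this holds for all $t$. Thus $\sum_{t\ge1}\phi_t(w)\le\frac{1}{\beta n}\cdot\frac{2m_0}{\beta}\le1$. ∎

*c) From flows to load.* It remains to handle delivery and repeated visits.

**Lemma 4.** *Let $r=\lceil c\rceil+4$. With probability at least $1-2n^{-c-1}$, all flows are delivered, and no flow visits a node $r$ times during the times $1,\dots,L$.*

*Proof.* A single flow uses a fresh permutation at each time, so (1) holds conditionally on its past. It is dropped with probability at most $(1-\beta)^L\le n^{-c-2}$. It visits a given node $r$ times with probability at most $(L/(\beta n))^r\le n^{-c-3}$. Take union bounds over flows and nodes. ∎

*Proof of Theorem 1.* The set $S$ is determined by $\mathcal F$. If it is empty, Lemma 2 suffices. Otherwise let $z=1+\beta^2n/(2|S|)$. By Lemma 3, Markov's inequality and a union bound, all $w$ satisfy $X_w\le(c+3)\ln n/\ln z$, except with probability $en^{-c-2}$. Together with Lemmas 2 and 4, this gives
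$$\Lambda\le h_0+1+r\cdot\frac{(c+3)\ln n}{\ln z}$$
with probability at least $1-n^{-c}$. No flow takes more than $h_0+L+1$ hops.

We always have $z\ge1+\beta^2/2$, so $\Lambda=O(\log n)$. If $|\mathcal F|\le n\sqrt{\ln n}$, then Lemma 2 gives $|S|=O(n\ln\ln n/\sqrt{\ln n})$, and hence $\ln z=\Omega(\ln\ln n)$. ∎

**Corollary 1.** *Without loops, private rules that match the destination and the hop count achieve $\Lambda=O(\log n)$ w.h.p. for every $\alpha$-light $\mathcal F$. If they also match the source, they achieve $\Lambda=O(\log n/\log\log n)$.*

*Proof.* For the first claim, omit the probing phase and take $S=B$. For the second, also split the sources into $D$ classes of size at most $2n/D$, and use independent permutations for each class. Lemma 3 applies to each class with $z=1+\beta^2D/4$. By independence, the total number $X_w$ of flows that visit $w$ after time $0$ satisfies $\mathbb E[z^{X_w}]\le e^D$. Hence $X_w\le(D+(c+3)\ln n)/\ln z$ for all $w$, w.h.p. Lemma 4 holds unchanged. ∎

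## IV. Lowering the Load with Fewer Intervals

The destination-based Intervals protocol of [1] splits $V'$ into sets $R_0,\dots,R_{K-1}$, whose sizes we take to differ by at most one. A good node forwards to $d$. A bad node of $R_i$ forwards to the first reachable node in a private uniform permutation of $R_{i+1}$, with indices modulo $K$. In [1], $K=\Theta(\log n)$. Because the adversary must divide its budget among the intervals, fewer intervals suffice, and larger intervals spread the load better.

**Theorem 2.** *Let $c\ge1$ be a constant and $1\le f<n$. Set*
$$K=\Big\lceil\frac{2(c+2)\ln n}{\ln(n/f)}\Big\rceil,\qquad z=\frac{n}{16fK},$$
*and assume $z\ge2$. If $|\mathcal F|\le f$, then with probability at least $1-n^{-c}$ every flow is delivered within $K$ hops and*
$$\Lambda\le1+\frac{(c+2)\ln n}{\ln z}.$$

For $f=\Theta(n/\log n)$ we have $z=\Theta(\log\log n)$, so the load is $O(\log n/\log\log\log n)$. For $f=n/\ln^a n$ with constant $a>1$, it is $O(\log n/\log\log n)$, which is optimal by Theorem 6.

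### A. Analysis

A bad node can reach at least $\lfloor N/K\rfloor-f\ge n/(4K)$ nodes of the next interval. It therefore selects any given node with probability at most $4K/n$.

*a) Cycles.* Let $b_i=|B\cap R_i|$, so that $\sum_i b_i\le f$. The first $K$ nodes on a route lie in different intervals. The expected number of flows for which all of them are bad is at most
$$\sum_i b_i\prod_{j\ne i}\frac{4Kb_j}{n}=\frac n4\prod_j\frac{4Kb_j}{n}\le n\Big(\frac{4f}{n}\Big)^K\le n\Big(\frac fn\Big)^{K/2}\le n^{-c-1}.$$
Here we used the inequality of arithmetic and geometric means and $f\le n/16$. If there is no such flow, every flow is delivered within $K$ hops and visits no node twice.

*b) Load.* Fix $w\in R_i$. For $0\le j<K$, let $Z_j$ count the flows that are at $w$ after exactly $j$ hops. Their sources lie in $R_{i-j}$. For $j\le K-2$, condition on the choices made in $R_{i-1},\dots,R_{i-j}$. Then $Z_{j+1}$ is a sum of independent indicators with mean at most $f\cdot(4K/n)\cdot Z_j=Z_j/(4z)$. Hence the conditional expectation of $(2z)^{Z_{j+1}}$ is at most $e^{Z_j/2}\le2^{Z_j}$.

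It follows that $z^{Z_0+\dots+Z_j}\,2^{Z_j}$ is a supermartingale with initial value $2z$, so
$$\Pr[Z_0+\dots+Z_{K-1}\ge x]\le2z^{1-x}.$$
Take $x=1+(c+2)\ln n/\ln z$ and sum over $w$. Including part a), the total error probability is at most $3n^{-c-1}$. This proves Theorem 2. ∎

## V. Reaching the Optimal Constant with a Shared Ruler

In the *Ruler* protocol, every flow follows a list of backup nodes. The early list entries are spread evenly over most of the network. The late entries, which are rarely needed, go to a reserved group of nodes. No node then carries both early and late backup traffic.

Fix a constant $\varepsilon>0$. In this section,
$$k=\big\lceil(1+\varepsilon)\sqrt{\log_{1/\alpha}n}\,\big\rceil,\qquad L=\lceil(2+\varepsilon)\log_{1/\alpha}n\rceil,\qquad M=\lceil N/(k+1)\rceil .$$
A *slot* is a pair $(i,x)$ with *row* $i\in\{0,\dots,k\}$ and *column* $x\in\mathbb Z_M$. We place the nodes of $V'$ and at most $k$ dummies into the slots by a uniformly random bijection. This is the only random choice. Dummies send no flow and are never reachable.

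Fix distinct elements $a_{i,j}\in\mathbb Z_M$, for $0\le i\le k$ and $0\le j\le L$, that form a *Sidon set*, or Golomb ruler. This means that all ordered pairs of distinct elements have different differences. For a prime $q$, the integers $2qm+(m^2\bmod q)$ with $0\le m<q$ form a Sidon set in $[0,2q^2)$ [12]. A prime $q=\Theta(kL)$ provides enough elements, and the differences remain distinct modulo $M>4q^2$.

For $0\le j\le L$, entry $j$ of the *list* of slot $(i,x)$ is the slot
$$\big(r(i,j),\ x+a_{i,j}-a_{i,0}\big),\qquad\text{where}\quad r(i,j)=\begin{cases}i& j\le k,\ i\ge1,\\ j& j\le k,\ i=0,\\ 0& j>k.\end{cases}$$
Entry $0$ is the slot itself, and the entries lie in different columns. A packet has *label* $(i,j)$ if its source is in row $i$ and it is at entry $j$ of the source's list.

> **Input:** a packet for $d$ with label $(i,j)$
> 1. If $(v,d)$ is intact, forward to $d$.
> 2. Otherwise, find the least $j'\in\{j+1,\dots,L\}$ for which slot $(r(i,j'),\,y+a_{i,j'}-a_{i,j})$ holds a reachable node, and forward to that node.
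> 3. If there is no such $j'$, drop the packet.

*Fig. 2. Ruler at a node $v$ in column $y$.*

The label can be carried in a rewritable counter of $O(\log\log n)$ bits, which is the ruleset of Shared-Permutations. It can also be read from the inport. A locally injected packet in row $i$ has label $(i,0)$. Any other packet arrives over an edge with column difference $a_{i,j'}-a_{i,j}$, and by the Sidon property this determines its new label $(i,j')$. In both versions a table has $O(kL^2)$ entries.

**Theorem 3.** *Let $\mathcal F$ be $\alpha$-light. With probability $1-O(n^{-\varepsilon})$, Ruler delivers every flow within $O(\log n)$ hops and*
$$\Lambda\le(1+\varepsilon)\sqrt{\log_{1/\alpha}n}+3 .$$

For destination-based tables we use the *Ring* protocol. It arranges $V'$ in a shared, uniformly random cyclic order. A good node forwards to $d$, and a bad node forwards to its first reachable successor. This is the next-identifier rule simulated in [3], with hidden random identifiers.

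**Theorem 4.** *Let $\mathcal F$ be $\alpha$-light. With probability $1-O(n^{-\varepsilon})$, Ring delivers every flow within $O(\log n)$ hops and $\Lambda\le\lceil(1+\varepsilon)\log_{1/\alpha}n\rceil$.*

By Theorem 5, both leading constants are optimal.

### A. Analysis

*a) Surviving a prefix.* A list *survives $j$ entries* if entry $0$ holds a node whose flow visits no good node among entries $0,\dots,j-1$. This event depends only on the occupants of those entries. It is necessary for the flow to visit entry $j$. Let
$$\gamma=\frac{\alpha n+k}{N-kL}=\alpha\Big(1+O\Big(\frac{\log^2n}{n}\Big)\Big).$$
Then $\gamma^j=(1+o(1))\alpha^j$ whenever $j=O(\log n)$.

**Lemma 5.** *Consider $m\le k$ lists and numbers $1\le j_1,\dots,j_m\le L$. Suppose that the prefixes of these lengths are pairwise disjoint sets of slots. Then the probability that list $s$ survives $j_s$ entries for every $s$ is at most $\gamma^{j_1+\dots+j_m}$.*

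*Proof.* Reveal the occupants one at a time, list by list and in list order. Each new occupant is uniform among at least $N-kL$ remaining objects. To survive one entry, a list must start with one of at most $\alpha n$ bad nodes. Suppose it has survived so far, and let $v$ be the last revealed node that its flow visits. It survives the next entry only if the occupant is a dummy or is blocked for $v$. There are at most $\alpha n+k$ such objects. Each step thus has conditional probability at most $\gamma$. ∎

*b) Early and late entries.*

*Proof of Theorem 3.* By Lemma 5, the probability that some list survives $L$ entries is at most $(N+k)\gamma^L=O(n^{-1-\varepsilon})$. Otherwise all flows are delivered within $L$ hops.

A flow visits each node at most once. A slot in row $i\ge1$ lies on $k+1$ lists from row $i$ and on one list from row $0$. Its load is therefore always at most $k+2$.

Now fix a slot $(0,y)$. Apart from its own list, it is entry $j$ of exactly one list from row $i$ for each pair $(i,j)$ with $j>k$. For $l<j$, entry $l$ of that list lies in column $y+a_{i,l}-a_{i,j}$. By the Sidon property, these columns are different for different triples $(i,j,l)$. Hence Lemma 5 applies to any $k$ of these lists. The probability that at least $k$ of their flows visit $(0,y)$ is at most
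$$\Big(\sum_{i=0}^k\sum_{j>k}\gamma^j\Big)^k\le\Big(\frac{k+1}{1-\gamma}\Big)^k\gamma^{k^2}\le n^{-(1+\varepsilon)^2+o(1)},$$
because $k\log k=o(\log n)$. A union bound over $y$ gives $\Lambda\le k+2$ with probability $1-O(n^{-\varepsilon})$. ∎

*Proof of Theorem 4.* Use slots $\mathbb Z_N$, and let the list of slot $x$ be $x,x+1,x+2,\dots$. Put $L'=\lceil(1+\varepsilon)\log_{1/\alpha}n\rceil\le L$. The proof of Lemma 5 applies to a single such list. So some list survives $L'$ entries with probability at most $N\gamma^{L'}=O(n^{-\varepsilon})$. Otherwise each flow is delivered from one of its first $L'$ entries. Each slot is among the first $L'$ entries of exactly $L'$ lists. ∎

## VI. Ruling Out Further Improvements

Unless a restriction is stated, the following bounds hold for the general tables of Section II. These may read the inport and rewrite headers of any length.

**Theorem 5.** *Let $\alpha,\varepsilon\in(0,1)$ be constants. For every protocol, even with shared randomness, there is a set of at most $\alpha n$ destination edges whose failure causes, w.h.p.,*
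$$\Lambda\ge\big\lfloor(1-\varepsilon)\sqrt{\log_{1/\alpha}n}\,\big\rfloor .$$
*For destination-based protocols, the same holds with the bound $\lfloor(1-\varepsilon)\log_{1/\alpha}n\rfloor$.*

**Theorem 6.** *Let $a\ge1$ be a constant. For every protocol with private randomness, there is a set of at most $n/\ln^a n$ edges whose failure causes, w.h.p.,*
$$\Lambda\ge\Big\lfloor\frac{\ln n}{4(10+a)\ln\ln n}\Big\rfloor .$$

### A. Analysis for Shared Randomness

Let $k$ be the bound claimed in Theorem 5. Put $m=k^2$ in the general case and $m=k$ in the destination-based case. In both cases $m\le(1-\varepsilon)\log_{1/\alpha}n$. In this subsection only destination edges fail, so the failures are described by $B$.

Fix the tables. A *trap* is a nonempty set $W\subseteq V'$ of at most $m$ nodes such that $W\subseteq B$ implies $\Lambda\ge k$.

**Lemma 6.** *There are at least $N/(k^2m)$ pairwise disjoint traps.*

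*Proof.* Follow the flow of $s$ when all destination edges have failed. Its *itinerary* consists of the first $k$ distinct nodes it visits, starting with $s$, or of all of them if there are fewer. For any $B$, the flow follows this same walk until it meets a good node. It therefore visits a node $u$ of its itinerary whenever all nodes preceding $u$ are bad. An itinerary with fewer than $k$ nodes is a trap, since the flow is never delivered if all its nodes are bad.

Let $U$ be the union of a maximal family of disjoint traps. Say that $s$ *reaches* $u$ if $u$ is on the itinerary of $s$ and no node preceding $u$ lies in $U$. We claim that each node $u$ is reached by at most $k-1$ sources.

Suppose otherwise. Choose $k$ such sources whose prefixes before $u$ are shortest, and let $W$ be the union of these prefixes. This set is nonempty and avoids $U$. If $W\subseteq B$, then $u$ has load at least $k$. Moreover, $|W|\le k^2$. In the destination-based case, each node of a chosen prefix itself reaches $u$ along a suffix of that prefix. It is therefore one of the chosen sources, and $|W|\le k$. In both cases $W$ is a trap, contradicting maximality.

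A source whose itinerary meets $U$ reaches the first node of $U$ on it. So at most $k|U|$ itineraries meet $U$. Every other itinerary has exactly $k$ nodes by maximality, and its source reaches all of them. Counting pairs gives
$$k(N-k|U|)\le(k-1)N.$$
Hence $|U|\ge N/k^2$, and each trap has at most $m$ nodes. ∎

*Proof of Theorem 5.* Put each node of $V'$ into $B$ independently with probability $p=\alpha-n^{-1/4}$. By Hoeffding's inequality, $\Pr[|B|>\alpha n]\le e^{-2\sqrt n}$. Also $p^m\ge n^{-1+\varepsilon}/2$. For any fixed tables, Lemma 6 shows that $B$ contains no trap with probability at most
$$\exp\big(-p^mN/(k^2m)\big)\le\exp(-n^{\varepsilon/2}).$$
Thus, over the tables and $B$ together, both $|B|\le\alpha n$ and $\Lambda\ge k$ hold with probability $1-\exp(-n^{\Omega(1)})$. By averaging, some fixed $B$ with $|B|\le\alpha n$ achieves at least this probability. ∎

### B. Analysis for Private Randomness

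We look only at the first node that a flow visits after leaving its source. If this node is predictable, the adversary steers many flows to one place. If it is not, independent flows collide by chance. The obstacle is that both endpoints see a failed edge, so steering one source may change the behavior of another.

Let $k$ be the bound claimed in Theorem 6, and set
$$\ell=\lceil\ln n\rceil,\qquad t=\ell^8,\qquad T=4t,\qquad \Delta=k(4T+1),\qquad \tau=\ell^{-10-a}.$$
Then $k=o(\ell)$, $\Delta=o(\ell^9)$ and $(\tau/2)^k\ge n^{-1/3}$.

A *view* of a source $s$ is a set $A\subseteq V'\setminus\{s\}$. It describes the situation in which the failed edges at $s$ are exactly $(s,d)$ and $(s,u)$ for $u\in A$. The *target* of $s$ is the first node other than $s$ that its flow visits, or $\bot$ if there is none. The target depends only on the view and on the table of $s$. Write $\mu_{s,A}$ for its distribution on $V'\cup\{\bot\}$, which vanishes on $A\cup\{s\}$.

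Views $A_s$ of distinct sources are *compatible* if $s'\in A_s\Leftrightarrow s\in A_{s'}$ for every pair. Compatible views are realized simultaneously by failing the edges they describe, and the targets are then independent. If $k$ of these sources have the same target, then $\Lambda\ge k$. This includes the target $\bot$, which gives $\Lambda=\infty$.

*a) Predictable collisions.* A *collision* consists of $k$ distinct sources, compatible views $A_s$ of size at most $2T$, and one $w\in V'\cup\{\bot\}$ with $\mu_{s,A_s}(w)\ge\tau$ for all $k$ sources. Its *support* is the set of its sources together with all nodes in their views. Take a maximal family of collisions with disjoint supports.

If the family has at least $\sqrt n$ members, realize $\lceil\sqrt n\rceil$ of them. All their views are compatible, and this costs $O(\sqrt n\,kT)\le n/\ln^a n$ failures. In each collision, all $k$ sources select the common target with probability at least $\tau^k\ge n^{-1/3}$. These events are independent. Hence $\Lambda\ge k$ with probability at least $1-\exp(-n^{1/6})$, and we are done.

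From now on, assume that the family is smaller. The union $U$ of its supports satisfies $|U|\le\sqrt n\,k(2T+1)$, and
$$\text{no collision has a support that avoids }U. \tag{2}$$
For $s\in V'\setminus U$, let $\Gamma(s)$ be the set of all $w$ with $\mu_{s,A}(w)\ge\tau$ for some view $A$ that avoids $U$ and has size at most $2T$.

**Lemma 7.** *Every $w\in V'\cup\{\bot\}$ lies in fewer than $\Delta$ of the sets $\Gamma(s)$.*

*Proof.* Otherwise take $\Delta$ such sources, each with a view that witnesses $w\in\Gamma(s)$. Join two of them if the view of one contains the other. This graph has average degree at most $4T$, so it has an independent set of size $k$. The views of these $k$ sources are compatible, contradicting (2). ∎

Let $X$ be the set of $s\in V'\setminus U$ with $|\Gamma(s)|\le10\Delta$ and $\Gamma(s)\cap(U\cup\{\bot\})=\emptyset$. By Lemma 7, $\sum_s|\Gamma(s)|\le\Delta n$, and
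$$|X|\ge N-|U|-n/10-\Delta(|U|+1)\ge3n/4 .$$

*b) Making views compatible.* We now choose a sparse graph whose edges are included in the views from the outset. The following lemma is proved in Appendix B.

**Lemma 8.** *There is a graph $G_0$ on $V'\setminus U$ of maximum degree at most $T$ with the following property. Let $w\in V'$, and let $Q$ consist of $t$ sources $s\in X$ with $w\in\Gamma(s)$. Then $Q$ has a subset $Q'$ of size $k$ that either is a clique of $G_0$, or satisfies $\Gamma(s)\cap Q'=\emptyset$ for all $s\in Q'$.*

**Lemma 9.** *At least $n/2$ sources $s$ have a view $A_s$ with $|A_s|\le2T$ and $\mu_{s,A_s}(w)<\tau$ for all $w\in V'\cup\{\bot\}$.*

*Proof.* For each $s\in X$ separately, start with its neighborhood in $G_0$ as the view $A$. While fewer than $T$ steps have been made and some $w$ has $\mu_{s,A}(w)\ge\tau$, record the pair $(A,w)$ and then add $w$ to $A$.

By induction, the view avoids $U$ and has size at most $2T$. Each recorded $w$ therefore lies in $\Gamma(s)\subseteq V'\setminus U$, so adding it gives another view that avoids $U$. A source never records a node twice, because $\mu_{s,A}$ vanishes on $A$.

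Suppose that $t$ sources record the same $w$. Take the subset $Q'$ from Lemma 8, together with the views recorded with $w$. If $Q'$ is a clique of $G_0$, each view contains all other members of $Q'$. Otherwise, the view of $s\in Q'$ contains $s'\in Q'$ exactly if $ss'$ is an edge of $G_0$. In both cases the views are compatible, contradicting (2).

There are thus fewer than $tn$ records, so fewer than $tn/T=n/4$ sources make $T$ steps. The other sources of $X$ stop with a view as claimed. ∎

*c) Collisions by chance.* Join two sources from Lemma 9 if the view of one contains the other. This graph has average degree at most $4T$. By Turán's theorem, it has an independent set $I$ of size
$$M=\big\lfloor n/(3T\ell^a)\big\rfloor .$$
Realize the views of $I$. This costs at most $M(2T+1)\le n/\ln^a n$ failures. The targets are now $M$ independent balls thrown into the $n$ bins $V'\cup\{\bot\}$, and each ball enters each bin with probability less than $\tau$.

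Let $\lambda=M/(4kn)$, so that $\tau\le\lambda\le1$. For each bin $w$, give ball $s$ the weight $\mu_{s,A_s}(w)$. Greedily form disjoint *batches* of balls with weight in $[\lambda,2\lambda]$, until less than $\lambda$ remains. Then form as many disjoint *teams* of $k$ batches as possible.

The total weight over all bins is $M$. Each bin leaves weight less than $2k\lambda=M/(2n)$ outside its teams, so the teams hold at least $M/2$. Each team has weight at most $M/(2n)$. Hence there are at least $n$ teams.

A team *succeeds* if each of its batches puts a ball into the team's bin. This implies $\Lambda\ge k$. Its batches consist of different balls, so a team succeeds with probability at least
$$(1-e^{-\lambda})^k\ge(\tau/2)^k\ge n^{-1/3}.$$

For independent balls with arbitrary distributions, the indicators of the events "ball $s$ enters bin $w$" are negatively associated [13]. In particular, for nonnegative non-increasing functions of disjoint sets of these indicators, the expectation of the product is at most the product of the expectations. The indicator that a team does not succeed is such a function, and different teams use disjoint sets of indicators. So no team succeeds with probability at most $(1-n^{-1/3})^n\le\exp(-n^{2/3})$. This proves Theorem 6. ∎

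## VII. Conclusion and Future Work

For all-to-one traffic in a clique with $\alpha n$ oblivious failures, the optimal maximum node load is $\Theta(\log n/\log\log n)$ with private randomness and $(1\pm\varepsilon)\sqrt{\log_{1/\alpha}n}$ with shared randomness. A hop count suffices in the first case, given loops, and the inport suffices in the second. No amount of header rewriting can compensate for the lack of shared randomness.

Two gaps remain for private randomness. For rules that match only the destination and the hop count and do not use loops, the optimum lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. For destination-based rules, our bounds match at $n/\ln^a n$ failures with $a>1$, but not at $\Theta(n/\log n)$ failures or beyond. It would also be useful to have comparably tight bounds for edge loads and for Clos networks.

## Appendix A

*Proof of Lemma 1.* Include each edge between distinct nodes of $V'$ independently with probability $p=D/(2N)$. For disjoint $S,S'$, the expected number of edges between them is $\mu=p|S||S'|$. If $\mu\ge16N$, there are fewer than $\mu/2$ with probability at most $e^{-2N}$. There are at most $3^N$ pairs. Hence, with probability $1-o(1)$, every pair is joined by at least $\mu/2-8N$ edges. This bound is trivial for $\mu<16N$.

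Now delete every edge that has an endpoint of degree greater than $D$. Given that an edge is present, a fixed endpoint has at least $D$ further edges with probability at most $e^{-D/6}$. The expected number of deleted edges is thus at most $NDe^{-D/6}/2=o(N)$. With probability $1-o(1)$ at most $N$ edges are deleted, and the remaining graph has both required properties. ∎

## Appendix B

*Proof of Lemma 8.* For each $s\in X$, form $C_s\subseteq\Gamma(s)$ by including every element independently with probability $\ell^{-5}$. Let $G_0$ be the union of the cliques on the sets $C_s$. These sets lie in $V'\setminus U$ by the definition of $X$.

The expected size of $C_s$ is at most $10\Delta\ell^{-5}=o(\ell^4)$. By Lemma 7, the expected number of sets containing a given node is also $o(\ell^4)$. By the Chernoff bound, all these quantities are at most $\ell^4$ with probability $1-o(1)$. Then $G_0$ has maximum degree at most $\ell^8\le T$.

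Consider $w$ and $Q$ as in the lemma, and let $e(Q)=\sum_{s\in Q}|\Gamma(s)\cap Q|$.

If $e(Q)<t^2/(4k)$, join $s,s'\in Q$ whenever $s'\in\Gamma(s)$ or $s\in\Gamma(s')$. This graph has average degree less than $t/(2k)$. Since $t\ge2k$, it has an independent set of size $k$, which gives the second alternative.

If $e(Q)\ge t^2/(4k)$, then $\sum_{s\in Q}|C_s\cap Q|$ is binomial with mean at least $\ell^{11}/(4k)\ge\ell^{10}$. It is less than $\ell^{10}/2$ with probability at most $\exp(-\ell^{10}/8)$. By Lemma 7, there are at most $n2^\Delta=\exp(o(\ell^9))$ choices of $w$ and $Q$. So with probability $1-o(1)$, every such $Q$ contains a source $s$ with
$$|C_s\cap Q|\ge\frac{\ell^{10}}{2t}=\frac{\ell^2}{2}\ge k .$$
This gives the first alternative. A graph $G_0$ with all the required properties therefore exists. ∎
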